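# Emulating Vertex-Replacement Networks on Trees with Logarithmic Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iosif, Sangnier and Villani translate networks of finite-state handshaking processes given by vertex-replacement (VR) grammars into networks given by hyperedge-replacement (HR) grammars. Their routers may turn one parallel step into linearly many. We ask how much parallelism a translation must lose, measuring time by the shortest nondeterministic run. We show that each instance of a VR grammar, of tree-width $w$, is emulated by a tree of finite-state processes with slowdown $O(\log w)$, if the tree is observed only when all its processes are at rest. For a fixed three-state process this is optimal on every graph, among hosts of bounded tree-width and bounded process size that retain the original vertices. A second translation, with slowdown $O(\log n)$ on $n$ processes, keeps the process counts correct at all times, and so preserves parametric reachability without changing the formula. For some VR grammar, every translation that is independent of the formula incurs this slowdown.

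## 1 Introduction

Datacenter networks are dense because many pairs of machines must communicate at the same time. Two layers of $n$ switches, linked as a complete bipartite graph $K_{n,n}$, support $n$ simultaneous handshakes. Such architectures are described by *vertex-replacement* (VR) graph grammars. Several parametric verification techniques, such as [3], apply instead to *hyperedge-replacement* (HR) grammars, whose graphs have bounded tree-width.

Iosif, Sangnier and Villani [13] connect the two settings. They replace each complete bipartite bundle of edges by two trees of finite-state routers with adjacent roots, and prove that the resulting HR systems satisfy the same reachability formulæ as the original ones. Their analysis uses interleaving semantics, so it does not account for the parallelism that is lost. All handshakes of a bundle go through the edge between the two roots, and one parallel step of $K_{n,n}$ takes at least $n$ steps after translation. This matters whenever runs are measured in parallel steps, as in bounded model checking of Petri nets [10].

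The loss may seem unavoidable. A network of bounded tree-width has a balanced separator of constant size, and finite-state processes move only a constant number of bits across it per step. However, the two sides do not need to know who shakes hands with whom. They only need to agree on *how many* handshakes of each kind take place, and these numbers can be exchanged in binary.

*Contribution.* We give matching upper and lower bounds for two notions of translation.

In the first, the new network contains the original vertices, whose states are read when the whole network is at rest. Each VR grammar can be translated into an HR grammar of trees with slowdown $5\lceil\log(w+2)\rceil+1$ on instances of tree-width $w$ (Theorem 1). Conversely, a three-state process placed on *any* graph of tree-width $w$ forces slowdown $\Omega(\log w)$ on hosts of bounded tree-width and bounded process size, however many vertices they have (Theorem 3).

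In the second, only the numbers of processes in each state are observed, but they are observed in every marking, as in [13]. We obtain slowdown $O(\log n)$, with hosts of linear size that have the same finite traces up to stuttering (Theorem 2). This strengthens the reduction of [13, Theorem 1]. For some VR grammar, every translation that preserves the reachable counts needs $\Omega(\log n)$ steps to reach counts that originally took one step (Theorem 4).

The upper bounds assert that short runs exist. As in [13], the routers are nondeterministic and a bad choice may block them.

*Related Work.* Courcelle [4] proved that sparse VR sets of graphs are HR. Such sets have bounded tree-width and need no slowdown, and Theorems 1 and 3 describe how the cost grows beyond this case. Slowdown is a classical measure for emulations between interconnection networks [15]. Closer to our setting, Fraigniaud et al. [7] certify monadic second-order properties of graphs of bounded clique-width with $O(\log^2 n)$ bits per vertex. Their processes communicate in the dense graph itself and are not finite-state.

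Our constructions use counting of vertices per port, as in dynamic programming over clique-width [6], and automata for linear equations [2]. They also use the link between complete bipartite subgraphs and tree-width found in [4, 9]. Theorem 3 combines crossing sequences [11] with the relation between tree-width and matchings across cuts [19]. Communication arguments of this kind also bound the width of propositional encodings [16]. The last step of Theorem 4 adapts the Sidon-set argument for monotone circuits [8, 14].

*Notation.* We write $[i,j]$ for $\{i,\ldots,j\}$, $\mathbf 1_i$ for the unit vector with index $i$, and $\|v\|$ for the sum of the absolute values of the entries of $v$. The set $\mathbb N$ contains $0$. Logarithms are in base 2, and are taken to be at least 1 inside $O(\cdot)$. Constants in $O(\cdot)$ may depend on the grammar and its process types.

## 2 Graphs

Graphs are finite, nonempty and directed, with labeled vertices and edges and no self-loops. Two vertices may be joined by several edges with different labels. Degrees, tree-width $\mathrm{tw}(G)$ and the property of being a tree refer to the underlying simple undirected graph.

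### 2.1 Algebras and Grammars

We use the algebras of [13]. A vertex carries a process type and at most one *port* from a finite set $\Pi$. Each port is reserved for one process type. The VR operations are:

- $\bullet\pi$, a single vertex with port $\pi$;
- $\oplus$, disjoint union;
- $\mathsf{add}_{\delta,\pi,\pi'}$ for $\pi\ne\pi'$, which adds a $\delta$-labeled edge from every $\pi$-port to every $\pi'$-port;
- $\mathsf{relab}_f$, which renames ports by a type-preserving partial function $f$ and erases those outside its domain.

In the HR algebra a port labels at most one vertex. Its operations are single vertices, single edges, injective relabelings, and the composition $\parallel$, which takes a disjoint union and fuses vertices with equal ports.

A VR or HR *grammar* $\Gamma$ has finitely many rules, each rewriting a nonterminal into a term, and some initial nonterminals. The ground terms derived from the latter are the *terms of* $\Gamma$. They form a regular tree language. Their values are the *instances* of $\Gamma$, and are assumed to have no ports.

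**Lemma 1.** *Each $n$-vertex instance of a VR grammar $\Gamma$ is the value of a term of $\Gamma$ of size $O(n)$.*

*Proof.* Any term for the instance has $n$ leaves and $n-1$ unions. A composite of unary operations is determined by its partial map on ports and by the triples $(\pi,\delta,\pi')$ for which it joins the $\pi$-ports of its argument to the $\pi'$-ports. So there are finitely many composites. Suppose that two initial segments of a chain of unary operations have the same composite and lead a deterministic tree automaton for $\Gamma$ to the same state. Then the operations between them can be deleted. Hence these chains have bounded length in a smallest term. ∎

### 2.2 Tree-Width

A *separation* of a graph is a partition $(A,Z,B)$ of its vertices, possibly with empty parts, with no edge between $A$ and $B$. Its *order* is $|Z|$. It is *$W$-balanced* if $A$ and $B$ each contain at most two thirds of the vertex set $W$. We use three known results.

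**Proposition 1** ([5]). *Given finite label alphabets, an integer $k$ and a monadic second-order (MSO) sentence, one can build an HR grammar whose instances are the graphs of tree-width at most $k$ that satisfy the sentence.*

**Proposition 2** ([18], see also [12]). *If $\mathrm{tw}(G)\le k$, then $G$ has a $W$-balanced separation of order at most $k+1$ for every $W$. If $G$ has a $W$-balanced separation of order at most $r$ for every $W$, then $\mathrm{tw}(G)\le 4r$.*

**Proposition 3** ([1]). *Every tree with $n$ nodes has a rooted binary tree decomposition of width at most 5, with $O(n)$ nodes and depth $O(\log n)$.*

## 3 Parameterized Systems

### 3.1 Behaviors

A *process type* has finitely many *places*, one of which is initial, and finitely many transitions. A transition $t$ leads from a place ${}^\bullet t$ to a place $t^\bullet$ and is either *internal* or *observable*. A grammar uses finitely many process types, which are pairwise disjoint. We write $Q$ for the set of their places and $T^{obs}$ for the set of their observable transitions.

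A *system* $S$ is a graph whose vertices carry process types. Each edge is labeled by a pair $(t,t')$ of observable transitions of its two ends. A *marking* assigns to each vertex one of its places, initially the initial one. A *transition of* $S$ is an internal transition of one vertex, or an edge, which fires $t$ and $t'$ jointly.

A *step* is a possibly empty set of enabled transitions, no two of which involve the same vertex. They can be fired in any order, with the same result. A *run of length* $T$ is a sequence of markings $m_0,\ldots,m_T$ linked by steps. Unless stated otherwise, runs and firing sequences start in the initial marking.

### 3.2 Reachability and Emulation

A *labeling* $L$ is a partial map from places to variables. The *valuation* of a marking maps each variable to the number of vertices whose place is labeled by it. The parametric reachability problem $\mathsf{PRP}(\Gamma,\alpha,L)$ asks whether some instance of $\Gamma$ reaches a marking whose valuation satisfies the arithmetic formula $\alpha$.

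The *trace* of a finite firing sequence is its sequence of valuations, with consecutive repetitions removed. We write $\mathit{Traces}(S,L)$ for the set of traces of $S$.

**Example 1.** The process type $\mathit{Once}$ of [13] has one observable transition $\mathsf{send}$, from its initial place $\mathsf{on}$ to $\mathsf{off}$. Let $\mathit{Once}(G)$ have this type on every vertex of $G$ and the label $(\mathsf{send},\mathsf{send})$ on every edge. A set of vertices can be exactly the set of $\mathsf{off}$ vertices if and only if it induces a subgraph with a perfect matching, and then one step suffices. If $K_{n,n}$ is built with a single $\mathsf{add}$, the translation of [13] needs at least $n$ steps to count $2n$ processes as $\mathsf{off}$.

**Definition 1.** Let $S$ and $S'$ be systems such that every vertex of $S$ is a vertex of $S'$. Some places of $S'$ are designated as *rest places*, and those of a vertex of $S$ are copies of its places in $S$. A marking of $S'$ is *at rest* if every vertex is in a rest place. It then *shows* a marking of $S$. The *host* $S'$ *emulates* $S$ *with slowdown* $s$ if:

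1. its initial marking is at rest and shows the initial marking of $S$;
2. whenever a reachable marking showing $m$ leads to a marking showing $m'$, the marking $m$ leads to $m'$ in $S$;
3. for each run $m_0,\ldots,m_T$ of $S$, some run of $S'$ of length at most $sT$ visits markings showing $m_0,\ldots,m_T$, in this order.

## 4 Translating VR Systems to Trees

**Theorem 1.** *For each VR grammar $\Gamma$, one can build an HR grammar $\Gamma'$ whose instances are trees of degree at most 3, such that:*

1. *each instance of $\Gamma'$ emulates some instance $S$ of $\Gamma$ with slowdown $5\lceil\log(\mathrm{tw}(S)+2)\rceil+1$;*
2. *each $n$-vertex instance $S$ of $\Gamma$ is emulated with this slowdown by an instance of $\Gamma'$ with $O(n)$ vertices.*

Given $L$, let $L'$ label the rest places of the original vertices as $L$ does, and all non-rest places by a fresh variable $z$. Then $\mathsf{PRP}(\Gamma,\alpha,L)\iff\mathsf{PRP}(\Gamma',\alpha\wedge z=0,L')$. Section 5 removes the extra conjunct.

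The host is the syntax tree of a term. Each leaf announces the transition it wants to fire, and each tree edge carries the number of requests of each kind that will be matched higher up. These numbers are related by linear equations at each node. No node can store them, so the nodes guess them one binary digit at a time and compare their guesses with their neighbours. All nodes work on the same digit simultaneously, so the depth of the tree plays no role.

### 4.1 Counting Trees

**Definition 2.** Fix a finite index set $I$. A *counting tree* is a rooted tree with at least two nodes, each having at most two ordered children and a type from a finite set. The type determines which incident edges the node has, a finite set of *modes* with an initial one, and a finite set of *moves* $(q,E,q')$. Here $q,q'$ are modes and $E$ is a finite system of linear equations with integer coefficients. Its unknowns are a vector $x\in\mathbb N^I$ for the parent edge, vectors $x^1,x^2\in\mathbb N^I$ for the child edges, and possibly private unknowns in $\mathbb N$.

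A *round* selects a move at each node from its current mode, one vector for each edge, and values for the private unknowns, so that all selected equations hold. Each node then enters the target mode of its move.

We implement a node type by a process type whose rest places are the modes. Write the equations of a move $\mu=(q,E,q')$ as $Mw+c_0=0$, where $w$ lists its unknowns. The transitions are:

- *start* (internal), from $q$ to $\langle\mu,c_0\rangle$;
- *guess* (internal), from $\langle\mu,c\rangle$ to $\langle\mu,c',d,\phi,N\rangle$. Here $d$ has one binary digit per unknown, $c'$ is an integer vector with $Md+c=2c'$, and $N$ is the set of all incident edges. The flag $\phi$ is $\mathsf{more}$ or $\mathsf{last}$, and $\mathsf{last}$ requires $c'=0$;
- *compare* (observable), which removes an edge $e$ from $N$. Its *message* consists of $\phi$ and the digits of $d$ for the vector of $e$;
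- *continue* (internal), from $\langle\mu,c',d,\phi,\emptyset\rangle$ to $\langle\mu,c'\rangle$ if $\phi=\mathsf{more}$, and to $q'$ otherwise.

Any number that bounds the absolute values of the entries of $c_0$ and the norms of the rows of $M$ also bounds the entries of all carries $c$. So finitely many places suffice.

The system $\mathit{Sys}(C)$ runs these processes on a counting tree $C$. Along each tree edge, it synchronizes all pairs of *compare* transitions for that edge that have the same message. A *phase* of a node lasts from a *start* until the node next enters a mode.

**Lemma 2.** *In $\mathit{Sys}(C)$:*

1. *a round with all values below $2^\ell$, where $\ell\ge1$, can be executed in $5\ell+1$ steps, with one phase per node;*
2. *if every node completes at least $j$ phases in a firing sequence, then the moves of the first $j$ phases are those of $j$ consecutive rounds. If the sequence ends at rest, all nodes have completed equally many phases.*

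*Proof.* After $i$ guesses in a phase, let $w_i$ be the vector of numbers guessed so far, least significant digit first. By induction, the carry satisfies $Mw_i+c_0=2^ic$. So the carry is zero exactly when $w_i$ solves $E$. Conversely, the digits of a solution $w$ can always be guessed, because $M(w\bmod 2^i)+c_0$ is divisible by $2^i$.

For (1), color the tree edges properly with three colors. All nodes start in one step. Each digit then takes one step to guess, three to compare and one to continue. The $\ell$-th digit is flagged $\mathsf{last}$.

For (2), the two ends of an edge see the same sequence of messages on it. A completed phase contributes a block of messages in which exactly the final one is flagged $\mathsf{last}$. So for $i\le j$ both ends guess the same vector in their $i$-th phase. Every final carry is zero, so these vectors and the private values form a round. At rest, the number of phases completed by a node is the number of $\mathsf{last}$ messages on any of its edges. By connectivity, this number is the same for all nodes. ∎

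### 4.2 Proof of Theorem 1

Let $\theta$ be a term of $\Gamma$ with value $S$, and let $I=\Pi\times T^{obs}$. The counting tree $C(\theta)$ is the syntax tree of $\theta$ with a new root on top. Its leaves are the vertices of $S$.

The modes of a leaf $\bullet\pi$ are the places of its process type, with the same initial place. Its moves are:

- $(q,\ x=0,\ q)$ for each place $q$;
- $({}^\bullet t,\ x=0,\ t^\bullet)$ for each internal transition $t$;
- $({}^\bullet t,\ x=\mathbf 1_{(\pi,t)},\ t^\bullet)$ for each observable transition $t$. In this case the leaf *requests* $t$.

Every other node has one mode and one move, with the following equations.

| Node | Equations |
|---|---|
| $\oplus$ | $x=x^1+x^2$ |
| $\mathsf{relab}_f$ | $x(\pi',t)=\sum_{f(\pi)=\pi'}x^1(\pi,t)$, and $x^1(\pi,t)=0$ if $f(\pi)$ is undefined |
| $\mathsf{add}_{(t,t'),\pi,\pi'}$ | $x^1=x+y\,(\mathbf 1_{(\pi,t)}+\mathbf 1_{(\pi',t')})$, with $y$ private |
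| new root | $x^1=0$ |

An assignment of modes is thus a marking of $S$.

**Lemma 3.** *Each round of $C(\theta)$ has the effect of a step $U$ of $S$. The internal transitions of $U$ are those selected by the leaves, and the number of its $\delta$-labeled edges is the sum of $y$ over the $\mathsf{add}$ nodes with label $\delta$. Conversely, each step corresponds in this way to a round whose values are at most $\mathrm{tw}(S)$.*

*Proof.* Given a round, we match the requesting leaves bottom-up. The invariant at a node $u$ of $\theta$ is that every unmatched requesting leaf of its subterm has a port at $u$, and that $x(\pi,t)$ counts those with port $\pi$ and request $t$. It holds at leaves and is preserved by unions and relabelings.

At a node $\mathsf{add}_{(t,t'),\pi,\pi'}$, the inequality $x\ge0$ provides $y$ unmatched leaves of kind $(\pi,t)$ and $y$ of kind $(\pi',t')$. These sets are disjoint, and the operation joins them completely. We match them along $y$ disjoint edges, which restores the invariant. At the root nothing is left unmatched. The chosen edges and the selected internal transitions form $U$.

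Conversely, given $U$, assign each of its edges to one $\mathsf{add}$ node that creates it, and let $y$ count the edges assigned to that node. An end $v$ of an edge of $U$ is *pending at* $u$ if $v$ is a leaf of the subterm at $u$ and the edge is assigned to a proper ancestor of $u$. Such a vertex has a port at $u$, since erased ports never return. Let $x(\pi,t)$ count the pending vertices with port $\pi$ that fire $t$. All equations then hold.

To bound the values, let $v_1,\ldots,v_k$ be pending at $u$ with the same port, and let $v'_1,\ldots,v'_k$ be their partners in $U$, which are distinct. The $v_i$ have equal ports at every ancestor of $u$. So the operation that joins $v'_j$ to $v_j$ joins it to every $v_i$, and $v'_j$ is none of the $v_i$. Hence $S$ contains $K_{k,k}$ and $k\le\mathrm{tw}(S)$. Finally, $y\le x^1(\pi,t)$. ∎

The set of systems $\mathit{Sys}(C(\theta))$, for $\theta$ a term of $\Gamma$, is MSO-definable, because the terms form a regular tree language and the edge labels identify the parent and the ordered children of each node. Proposition 1 gives $\Gamma'$.

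Condition 1 of Definition 1 holds by construction. Condition 2 follows from Lemma 2(2) and Lemma 3. Condition 3 follows from Lemma 3 and Lemma 2(1), with $\ell=\lceil\log(\mathrm{tw}(S)+2)\rceil$. Lemma 1 bounds the size. ∎

## 5 Preserving the Formula

Between two markings at rest, the trees of Theorem 1 may act on guesses that later fail. We now keep the valuation correct in every marking.

**Theorem 2.** *For each VR grammar $\Gamma$ and labeling $L$, one can build an HR grammar $\Gamma'$ and a labeling $L'$ such that:*

1. *for each instance $S'$ of $\Gamma'$, some instance $S$ of $\Gamma$ satisfies $\mathit{Traces}(S',L')\subseteq\mathit{Traces}(S,L)$;*
2. *for each $n$-vertex instance $S$ of $\Gamma$, some instance $S'$ of $\Gamma'$ with $O(n)$ vertices has the same traces. Moreover, for each run $m_0,\ldots,m_T$ of $S$, some run of $S'$ of length $O(T\log n)$ visits the valuations of $m_0,\ldots,m_T$, in this order.*

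*In particular, $\mathsf{PRP}(\Gamma,\alpha,L)\iff\mathsf{PRP}(\Gamma',\alpha,L')$ for every formula $\alpha$.*

The difficulty is that a handshake changes two counts at once. The two counted processes must therefore be adjacent in the host, and bringing the actual partners together would overload the separators. We count anonymous *chips* instead. They are stored in a second tree and kept evenly mixed, so that few of them have to cross any edge. A barrier ensures that chips change only after a round has been checked everywhere.

### 5.1 The Host Systems

An *action* is an internal transition or an edge label, and $\mathit{Act}$ is the set of actions. An action $a$ consumes a multiset $\mathrm{in}(a)\in\mathbb N^Q$ of one or two places and produces a multiset $\mathrm{out}(a)$ of the same size. The *census* of a marking is the vector in $\mathbb N^Q$ that counts the vertices in each place.

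The words of leaves of the terms of $\Gamma$ form a context-free language. By Parikh's theorem [17], the set of initial censuses of its instances is a computable finite union
$$\bigcup_j\Big\{\,b_j+\sum_{p\in P_j}y_p\,p \;\Big|\; y_p\in\mathbb N\Big\},$$
where $b_j\in\mathbb N^Q$ and $P_j\subseteq\mathbb N^Q\setminus\{0\}$ is finite. Fix an integer $\kappa\ge2|\mathit{Act}|+1$ with $\kappa\ge\|b_j\|+\sum_{p\in P_j}\|p\|$ for all $j$, and let $\lambda=(7\kappa+1)|Q|$. A *host* is assembled from a term $\theta$ of $\Gamma$ and the following parts.

*The display.* This is a tree $D$ whose inner nodes have two children and whose leaves carry *loads* in $\mathbb N^Q$. For some common $j$, each load is the sum of a subset of $P_j$, with $b_j$ added at the leftmost leaf. The total load is thus the initial census of some instance.

Each node of $D$ owns $\lambda$ further processes, called *slots*. A slot is empty or holds one chip $q\in Q$. Initially the slots of each leaf hold its load, in a fixed order, and all other slots are empty. At any time, a slot can hand its chip to an empty slot of an adjacent node.

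*The counting tree.* The tree $C(\theta,D)$ has a new root with subtrees $\theta$ and $D$, and index set $(\Pi\times T^{obs})\uplus\mathit{Act}\uplus Q$. The root imposes $x^1=x^2$. On $\Pi\times T^{obs}$, the nodes of $\theta$ behave as in Section 4.2 and the nodes of $D$ impose $x=0$.

On the other coordinates, an inner node reports the sum of its children's vectors. An $\mathsf{add}$ node with label $\delta$ also adds $y$ to coordinate $\delta$. The leaves report the following.

- On $\mathit{Act}$, a leaf of $\theta$ reports $\mathbf 1_t$ if it selects an internal transition $t$, and zero otherwise. A leaf of $D$ selects a set $F\subseteq\mathit{Act}$ and reports $\sum_{a\in F}\mathbf 1_a$.
- On $Q$, in the first round, a leaf of $\theta$ reports the unit vector of its initial place and a leaf of $D$ reports its load. In later rounds they report zero. One bit in the mode records this distinction.

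*The barrier.* This is a rooted tree whose leaves are exactly the nodes of $C(\theta,D)$. Its inner nodes are new processes with at most eight children. Each of them repeats a sequence of handshakes: $\mathsf{arrive}$ with each child, $\mathsf{arrive}$ with its parent, $\mathsf{leave}$ with its parent, and $\mathsf{leave}$ with each child. The barrier root omits the two handshakes with a parent.

After each phase, a node of $C(\theta,D)$ performs $\mathsf{arrive}$ and then $\mathsf{leave}$ with its barrier parent. A leaf of $D$ then *executes* each action of the set $F$ it has just selected. Only after this does the node start another phase.

To execute $(t,t')$, the leaf takes a chip ${}^\bullet t$ from one of its slots. In a single handshake with one of its slots holding ${}^\bullet t'$, the two chips become $t^\bullet$ and $t'^\bullet$. The leaf then returns its chip to one of its empty slots. To execute an internal action $t$, it turns a chip ${}^\bullet t$ in one of its slots into $t^\bullet$. Inner nodes of $D$ are joined to their slots by edges that are never enabled.

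Finally, $L'$ labels by $L(q)$ every place in which a slot or a leaf holds the chip $q$, and is undefined elsewhere. Moving a chip preserves the valuation. Executing $a$ changes the census of the chips by $\mathrm{out}(a)-\mathrm{in}(a)$, in one transition.

### 5.2 Proof of Theorem 2

**Lemma 4.** *Let $S'$ be a host assembled from a term with value $S$. If its total load is the initial census of $S$, then $\mathit{Traces}(S',L')\subseteq\mathit{Traces}(S,L)$. Otherwise its valuation never changes.*

*Proof.* Call *release* $i$ the moment when the barrier root has received the $i$-th $\mathsf{arrive}$ from all its children. By induction on the barrier, the $i$-th $\mathsf{arrive}$ of each barrier leaf occurs no later than release $i$, and its $i$-th $\mathsf{leave}$ occurs after it. So the actions selected in phase $i$ are executed after release $i$. If release $i+1$ occurs, they have all been executed before it.

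Consider a firing sequence with $j$ releases. If $j=0$, no action is executed. Otherwise every node has completed at least $j$ phases. Erasing the transitions introduced in this section leaves a firing sequence of $\mathit{Sys}(C(\theta,D))$, so these phases form $j$ rounds by Lemma 2. The root equation of the first round makes the total load equal to the initial census of $S$.

By Lemma 3, the rounds give consecutive steps $U_1,\ldots,U_j$ of $S$. By the root equation on $\mathit{Act}$, the multiset of actions of $U_i$ is the one selected by $D$ in phase $i$. The host therefore executes the actions of $U_1$ in some order, then those of $U_2$, and so on, ending with some of those of $U_j$. Since a step can be fired in any order, $S$ has a firing sequence with this sequence of actions, and hence with the same trace. ∎

**Lemma 5.** *Each $n$-vertex instance $S$ of $\Gamma$ has a host with $O(n)$ vertices and tree-width at most $6\lambda+7$, assembled from a term with value $S$, whose total load is the initial census of $S$. This host can follow any run of $S$, executing exactly the actions of each step within $O(\log n)$ steps.*

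The proof is in the Appendix. The set of hosts is MSO-definable. Indeed, their component trees are identified by labels, terms and displays form regular tree languages, and the remaining wiring conditions are first-order. By Proposition 1, the hosts of tree-width at most $6\lambda+7$ are the instances of an HR grammar $\Gamma'$.

Point 1 of Theorem 2 follows from Lemma 4. In the second case of that lemma, take any instance whose initial census is the total load. For point 2, use the host of Lemma 5. Its traces are traces of $S$ by Lemma 4. The converse follows by applying Lemma 5 to runs whose steps are singletons. ∎

## 6 Lower Bounds

### 6.1 Emulations

The process type $\mathit{Charge}$ has places $0$, $+1$ and $-1$, with $0$ initial. In the system $\mathit{Charge}(G)$, two adjacent vertices in place $0$ can acquire opposite charges, in either direction. Two adjacent vertices with opposite charges can return to $0$. Every reachable marking has total charge zero.

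**Theorem 3.** *Let $G$ be any graph. If a system of tree-width at most $k$, with at most $\sigma$ places per process, emulates $\mathit{Charge}(G)$ with slowdown $s$, then*
$$\mathrm{tw}(G)\le4\big((4\sigma)^{2(k+1)s}+k+1\big).$$
*This remains true if Definition 1 allows runs of length $sT+s_0$, for any $s_0$ independent of the run.*

Thus $s=\Omega(\log\mathrm{tw}(G))$ for fixed $k$ and $\sigma$. If $G$ ranges over a VR set, so does $\mathit{Charge}(G)$, by replacing each $\mathsf{add}$ with four. Theorem 1 is therefore optimal up to a constant factor on every VR family of architectures, instance by instance. The proof uses two lemmas.

**Lemma 6.** *If $S'$ contains the vertices of $G$ and $\mathrm{tw}(S')\le k$, then $S'$ has a separation $(A,Z,B)$ of order at most $k+1$ such that $G$ has a matching of size at least $\mathrm{tw}(G)/4-k-1$ between $A$ and $B$.*

*Proof.* Let $g$ be the largest size of such a matching, over all separations of $S'$ of order at most $k+1$. For a set $W$ of vertices of $G$, Proposition 2 gives one of these separations that is $W$-balanced. By Kőnig's theorem, at most $g$ vertices cover the edges of $G$ between its sides. Restrict the partition to $G$ and move these vertices into $Z$. The result is a $W$-balanced separation of $G$ of order at most $g+k+1$. Hence $\mathrm{tw}(G)\le4(g+k+1)$. ∎

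Fix such a separation. The *record* of a run gives, for each step and each vertex of $Z$, its place after the step and whether it shakes hands with a vertex of $A$. Runs of length $H$ have at most $(2\sigma)^{(k+1)H}$ records.

**Lemma 7.** *If runs $\rho,\rho'$ of the same length have the same record, then some run agrees at all times with $\rho$ on $A\cup Z$ and with $\rho'$ on $Z\cup B$.*

*Proof.* At each step, fire the transitions of $\rho$ that involve $A$ and the transitions of $\rho'$ that do not. No transition involves both $A$ and $B$, so $A$ follows $\rho$ and $B$ follows $\rho'$. A vertex of $Z$ shakes hands with $A$ in both runs or in neither. It follows $\rho$ in the first case and $\rho'$ in the second. So it takes part in at most one transition, and it moves between the recorded places. ∎

*Proof of Theorem 3.* Take the separation and the matching of Lemma 6. We may assume that the matching has size $g\ge1$. For each $(j_1,\ldots,j_T)\in[1,g]^T$, consider the following run of length $2T$. Step $2i-1$ charges the ends of $j_i$ matching edges, positively in $A$, and step $2i$ discharges them.

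Choose an emulating run, padded with empty steps to length $H=\lfloor2sT+s_0\rfloor$. Choose also times $0<\tau_1<\cdots<\tau_T$ at which it shows the charged markings.

Suppose that sequences $(j_i)$ and $(j'_i)$ yield the same record and the same set of times. At time $\tau_i$, the run of Lemma 7 is at rest and shows a marking of total charge $j_i-j'_i$. This marking is reachable in $\mathit{Charge}(G)$, so $j_i=j'_i$. Consequently
$$g^T\le2^H(2\sigma)^{(k+1)H}\le(4\sigma)^{(k+1)H}.$$
Letting $T\to\infty$ gives $g\le(4\sigma)^{2(k+1)s}$. ∎

The same lemmas show that the bound of Theorem 1 does not extend to arbitrary architectures. On grids, for example, the slowdown is at least linear in the tree-width.

**Proposition 4.** *Fix $k,\sigma,\Delta$. If $G$ has degree at most $\Delta$, every emulation of $\mathit{Once}(G)$ by a system of tree-width at most $k$, with at most $\sigma$ places per process, has slowdown $\Omega(\mathrm{tw}(G))$.*

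*Proof.* From the matching of size $g$ in Lemma 6, greedily extract an induced matching $M$ of size at least $g/(2\Delta^2)$. If the slowdown is $s$, then for each $F\subseteq M$ some run of length $\lfloor s\rfloor$ ends by showing the result of firing $F$. Suppose that $F$ and $F'$ yield the same record. By Lemma 7, the $A$-ends of $F$ and the $B$-ends of $F'$ together induce a subgraph with a perfect matching. As $M$ is induced, $F=F'$. So $2^{|M|}\le(2\sigma)^{(k+1)s}$. ∎

### 6.2 Translations That Preserve Only Counts

We now drop every assumption on how a host represents the original processes. Let $\pi_1,\pi_2,\pi_3$ be ports of type $\mathit{Once}$. Let $\pi_0$ be a port whose type has one place, $\mathsf{mark}$, and no transitions. With $\delta=(\mathsf{send},\mathsf{send})$, the grammar $\Gamma_0$ has initial nonterminal $X_0$ and rules

$$\begin{aligned}
X_0&\to\mathsf{relab}_\emptyset(\mathsf{add}_{\delta,\pi_3,\pi_1}(X\oplus Y))\\
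X&\to\mathsf{relab}_{[\pi_2\mapsto\pi_3]}(K)\ \mid\ \mathsf{relab}_{[\pi_2\mapsto\pi_3]}(\mathsf{add}_{\delta,\pi_3,\pi_1}(X\oplus K))\\
K&\to\bullet\pi_0\oplus\bullet\pi_2\ \mid\ K\oplus\bullet\pi_1\oplus\bullet\pi_2\\
Y&\to\bullet\pi_1\ \mid\ Y\oplus\bullet\pi_1 .
\end{aligned}$$

Label $\mathsf{on}$, $\mathsf{off}$ and $\mathsf{mark}$ by the variables $x$, $y$ and $u$. Consider an instance with $r$ blocks derived from $K$. Let the $i$-th block have $k_i$ vertices with port $\pi_1$, and let $Y$ produce $k_{r+1}$ vertices. The instance is the disjoint union of $r$ marks, $k_1$ isolated $\mathit{Once}$ processes, and the graphs $K_{k_i+1,\,k_{i+1}}$ for $i\in[1,r]$.

By Example 1, it reaches $x=0$ if and only if $k_1=0$ and $k_{i+1}=k_i+1$ for all $i$. So the reachable valuations with $x=0$ are exactly
$$\nu_r:\quad x=0,\quad y=r(r+1),\quad u=r\qquad(r\ge1).$$
Each $\nu_r$ is reached in **one** step, in an instance with $n=r(r+2)$ vertices.

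**Theorem 4.** *Let $\Gamma'$ be an HR grammar with a labeling such that every reachable valuation with $x=z=0$ satisfies $y=u(u+1)$. There is a constant $c>0$ such that, for every $T\ge1$, at most $2^{cT}$ of the valuations $\nu_r$ are reached with $z=0$ within $T$ steps, over all instances of $\Gamma'$.*

The hypothesis holds for every translation of $\Gamma_0$ that preserves the answer to $\mathsf{PRP}$ for all formulæ, with or without an added conjunct $z=0$. In the latter case, take $z$ to label no place. For large $R$, all but $\sqrt R$ of the valuations $\nu_1,\ldots,\nu_R$ then need more than $(\log R)/(2c)$ steps. Hence the factor $\log n$ in Theorem 2 is optimal, even for hosts of unrestricted size.

*Proof.* We first build a context-free word grammar with at most $2^{cT}$ rules that describes the valuations reachable within $T$ steps.

A *plan* is a word of length $T$ whose letters are observable transitions or blanks. A place is an *outcome* of a plan, for a given process type, if the process can reach it in $T$ stages as follows. At a non-blank position it fires the given transition, and at a blank position it fires at most one internal transition. A *schedule* of a graph is a sequence of $T$ matchings, and it induces a plan at each vertex. A marking is reachable within $T$ steps if and only if, under some schedule, the place of each vertex is an outcome of its plan.

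Normalize $\Gamma'$ so that each rule has at most one operation symbol and all graphs derived from a nonterminal have the same set of ports. A nonterminal of the word grammar is a nonterminal of $\Gamma'$ together with a plan for each of its ports. A new start symbol rewrites to the initial nonterminals. The other rules come from those of $\Gamma'$.

- A rule without an operation keeps the plans.
- A single vertex has the blank plan. A single edge labeled $(t,t')$ has $t$ and $t'$ at any common set of positions, and blanks elsewhere. Both produce the empty word.
- A composition superposes the plans of each shared port, provided that they are never both non-blank at the same position. It keeps the other plans and concatenates the two words.
- A relabeling renames the ports. For each erased port, it chooses an outcome of its plan and outputs the variable that labels this place, if any.

A schedule of a composition splits into schedules of its operands, by assigning each edge to one operand that contains it. Conversely, schedules whose plans can be superposed combine into one. Each vertex of an instance loses its port exactly once and gains no edge afterwards. By induction on derivations, the letter counts of the generated words are exactly the valuations reachable within $T$ steps.

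Each rule mentions boundedly many plans, so there are at most $2^{cT}$ rules. Delete the rules that output $x$ or $z$, erase all letters except $u$ and $y$, and remove useless nonterminals. The set $V$ of letter counts now lies on the parabola $\{(r,r^2+r)\mid r\in\mathbb N\}$. It remains to bound $|V|$ by the number of rules, and we may assume $|V|\ge2$.

For a nonterminal $X$, let $\mathit{In}(X)$ be the set of letter counts of the words it derives. Let $\mathit{Out}(X)$ be the set of letter counts of the terminal contexts in which it occurs. Then $\mathit{In}(X)+\mathit{Out}(X)\subseteq V$.

One of these two sets is a singleton. Otherwise, take $a\ne a'$ in the first and $b\ne b'$ in the second. The pairs $\{a+b,\,a'+b'\}$ and $\{a+b',\,a'+b\}$ lie on the parabola and have the same sum. Two pairs of integers with equal sums and equal sums of squares coincide. So $a+b$ equals $a+b'$ or $a'+b$, a contradiction.

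In a derivation tree of a word with letter count $v\in V$, choose a lowest node whose nonterminal $X$ has $|\mathit{In}(X)|\ge2$. One exists, since the root qualifies. Then $\mathit{Out}(X)$ is a singleton, and so is $\mathit{In}(X')$ for each nonterminal $X'$ on the right-hand side of the rule used there. This rule therefore determines $v$. ∎

## 7 Conclusions and Future Work

Finite-state processes on VR architectures can be emulated on trees with a slowdown logarithmic in the tree-width, and no host of bounded tree-width and bounded process size does asymptotically better in general. Parametric reachability reduces from VR to HR grammars with the same formula and logarithmic slowdown, which is optimal among translations that are independent of the formula.

Two questions remain. Theorem 3 holds for arbitrarily long runs, but Theorem 4 is witnessed by runs of one step. It does not exclude a bound of $O(T+\log n)$ when only counts are observed. Also, our hosts may block, and those of Theorem 2 may move chips forever, whereas the routers of [13] cannot run forever without simulating a transition. We do not know whether logarithmic slowdown is compatible with preserving deadlocks and liveness.

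## Appendix

### Proof of Lemma 5

Take a term $\theta$ of size $O(n)$ for $S$, by Lemma 1. Let $D$ be the complete binary tree with $2^h$ leaves, where $h=\lceil\log n\rceil$.

To *spread* $y\le2^h$ objects is to give $\lfloor iy/2^h\rfloor-\lfloor(i-1)y/2^h\rfloor\in\{0,1\}$ of them to the $i$-th leaf. By telescoping, a subtree with $r$ leaves receives $yr/2^h$ objects, up to an error below 1.

Write the initial census of $S$ as $b_j+\sum_{p\in P_j}y_p\,p$. Each $y_p$ is at most $n$, since $p\ne0$. Define the loads by spreading $y_p$ copies of each $p$ and adding $b_j$ at the leftmost leaf.

**Fact 1.** *There is a barrier of size $O(n)$ and depth $O(\log n)$ for which the host has tree-width at most $6\lambda+7$.*

*Proof.* Let $R$ be the decomposition of $C(\theta,D)$ given by Proposition 3. Attach each node of $C(\theta,D)$ as a child of one node of $R$ whose bag contains it. Each node of $R$ then has at most $2+6$ children. Deleting the subtrees to which nothing is attached gives a barrier.

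To decompose the host along $R$, add to each bag the slots of its members. Add also the corresponding node of $R$ and its parent, where these belong to the barrier. Every edge is covered, and the bags containing any given vertex are connected. Each bag has size at most $6(\lambda+1)+2$. ∎

Consider a placement of $n$ chips in the slots of the leaves of $D$, with $n_q$ chips of kind $q$. It is *even* if, for each $q$, every subtree with $r$ leaves holds $n_qr/2^h$ chips of kind $q$, up to an error of at most $\kappa$. The initial placement is even, since its error is at most $b_j(q)+\sum_{p\in P_j}p(q)$.

**Fact 2.** *Let $U$ be a step of $S$ from a marking $m$. There are sets $F\subseteq\mathit{Act}$ at the leaves of $D$, whose sum is the multiset of actions of $U$, and an even placement with the census of $m$, such that each leaf can execute its set. The resulting placement is even.*

*Proof.* For each action, spread its occurrences in $U$. For each $q$, spread the vertices in place $q$ that take no part in $U$. Give a leaf the chips $\mathrm{in}(a)$ for each action $a$ it receives, and one chip $q$ for each idle vertex in place $q$ it receives. In any subtree, the error for $q$ is at most $1+\sum_a\mathrm{in}(a)(q)\le\kappa$. After execution, the same bound holds with $\mathrm{out}$ in place of $\mathrm{in}$. ∎

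**Fact 3.** *Given two even placements with the same census, the slots can go in $O(h)$ steps from the first to a placement that has the same chips at each leaf as the second.*

*Proof.* Fix $q$. To each edge of $D$, assign the difference between the numbers of $q$-chips below it in the two placements. This is an integer flow of absolute value at most $2\kappa$, conserved at the inner nodes. It decomposes into simple paths from leaves with a surplus to leaves with a deficit, with at most $2\kappa$ paths through each edge. Each path has at most $2h$ edges.

For all $q$ at once, send one chip along each path, advancing every chip by one edge per stage. A node initially holds at most $(\kappa+1)|Q|$ chips, and at most $6\kappa|Q|$ chips ever enter it. These add up to $\lambda$, so an arriving chip always finds an empty slot.

Color the edges of $D$ properly with three colors. In each stage, treat the colors in turn and let the chips cross each edge one at a time. A stage takes at most $6\kappa|Q|$ steps, and there are at most $2h$ stages. ∎

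The host now follows a step $U$ from an even placement in four parts.

1. It performs the round of Lemma 3, extended by the sets $F$ of Fact 2. The root equations hold and all values are at most $n$. This takes $O(\log n)$ steps by Lemma 2.
2. It passes the barrier level by level, upwards and then downwards. This takes $O(\log n)$ steps by Fact 1.
3. It moves the chips to the placement of Fact 2. This takes $O(\log n)$ steps by Fact 3.
4. All leaves of $D$ execute their actions in parallel, in at most $3|\mathit{Act}|$ steps.

The placement is then even again, so the construction can be repeated along any run. ∎
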